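\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\s}{\mathbf{s}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{The best instants for minimal time impulse control of the heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when $n$ impulses of norm at most $M$ should be applied in order to bring the heat equation into a ball of small radius $r$ as early as possible. We assume that the control region is open and not dense, and that the impulses cannot cancel the initial state at time zero. On bounded $C^2$ domains and on rectangular boxes, we first show that the minimal time has the exact order $(\ln\frac1r)^{1/(2^{n+1}-1)}$. On a box whose control region satisfies the cone condition, we then find the sharp constant and prove that, as $r\to0$, the optimal instants divide the minimal time in the ratios $2^n:2^{n-1}:\cdots:1$. In particular, a single impulse is best applied at two thirds of the minimal time. On a general $C^2$ domain, we prove this two-thirds rule in a logarithmic mean and along a sequence of radii, for all $M$ outside a set of Hausdorff dimension zero. For such $M$, on an interval, the optimal instants fail to be unique for arbitrarily small radii.
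\end{abstract}

\medskip

\noindent\textbf{2020 Mathematics Subject Classifications.} 49N25, 49K20, 93C20, 35K05

\medskip

\noindent\textbf{Keywords.} minimal time control, impulse control, optimal impulse instants, spectral inequality

\section{Introduction}

In the classical minimal time problems for evolution equations, the control may act at every instant (see, for instance, \cite{WWXZ}). An impulse control acts only at isolated instants (see, for instance, \cite{PWX}, \cite{QW} and \cite{TWZ}), and these have to be chosen. Duan, Wang and Zhang \cite{DWZ} studied the minimal time $t^*(M,\tau)$ in which one impulse of norm at most $M$, applied at a prescribed instant $\tau$, steers the heat equation into a ball. They proved, in the nontrivial case, that the optimal control is unique and that $t^*$ is continuous. Here we ask which $\tau$ is the best one. An early impulse meets a state which is still large, while a late one leaves little time for its effect to develop. We study this competition for any fixed number of impulses.

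In what follows, $\Omega\subseteq\mathbb{R}^d$ $(d\geq1)$ is either a bounded domain of class $C^2$ or a box $\prod_{i=1}^d(0,\ell_i)$; $\omega$ is a nonempty open subset of $\Omega$, and $\chi_\omega$ is its characteristic function; $\{e^{t\Delta}\}_{t\ge0}$ is the Dirichlet heat semigroup on the real space $L^2(\Omega)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the inner product of $L^2(\Omega)$, and $\|\cdot\|_O$ for the norm of $L^2(O)$. The target and the constraint set are
\[
B_r(0)\triangleq\{z\in L^2(\Omega):\|z\|\le r\}\quad\text{and}\quad
\mathcal U_M\triangleq\{u\in L^2(\Omega):\|u\|\le M\}.
\]

Fix $y_0\in L^2(\Omega)$, $M>0$ and an integer $n\ge1$, and put
\[
N\triangleq2^{n+1}-1.
\]
A \emph{schedule} is a vector $\s=(s_0,\dots,s_n)\in[0,+\infty)^{n+1}$ of waiting times. We associate with it the numbers $\tau_0\triangleq0$ and $\tau_k\triangleq s_0+\dots+s_{k-1}$ $(1\le k\le n+1)$. The impulse instants are $\tau_1,\dots,\tau_n$, and the final time is $|\s|\triangleq\tau_{n+1}$. For $\uu=(u_1,\dots,u_n)\in L^2(\Omega)^n$, consider
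\begin{equation}\label{eq}
\left\{
\begin{array}{lll}
\partial_ty-\Delta y=\sum_{k=1}^n\delta_{t=\tau_k}\,\chi_\omega u_k&\mbox{in}&\Omega\times[0,+\infty),\\
y=0&\mbox{on}&\partial\Omega\times(0,+\infty),\\
y(0^-)=y_0&\mbox{in}&\Omega.
\end{array}\right.
\end{equation}
Its solution is the right continuous function
\[
y(t;\s,\uu)\triangleq e^{t\Delta}y_0+\sum_{1\le k\le n,\ \tau_k\le t}e^{(t-\tau_k)\Delta}\chi_\omega u_k .
\]
We call it an \emph{admissible trajectory} if $\uu\in\mathcal U_M^n$. Our problem is
\[
(TP)_r:\qquad T^*(r)\triangleq\inf\big\{|\s|:\ y(|\s|;\s,\uu)\in B_r(0)\ \text{for some}\ \uu\in\mathcal U_M^n\big\}.
\]
When $n=1$, this is $\inf_{\tau\ge0}t^*(M,\tau)$. A schedule which attains the infimum is called \emph{optimal}. We denote by $\s^*(r)$ an arbitrary optimal schedule, and by $s_k^*(r)$ and $\tau_k^*(r)$ its waiting times and instants.

We always assume that
\begin{equation}\label{H}
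\Omega\setminus\overline\omega\neq\emptyset\quad\text{and}\quad y_0\notin\{\chi_\omega u:u\in\mathcal U_{nM}\}.
\end{equation}
Some restriction on $\omega$ is needed, since $T^*(r)$ stays bounded when $\omega=\Omega$. If the second condition fails, then $T^*(r)=0$ for all $r$. By (\ref{H}) we have $y_0\ne0$. We write $\lambda_*$ for the smallest Dirichlet eigenvalue of $-\Delta$ whose eigenspace is not orthogonal to $y_0$.

For small $r$, we consider three questions.
\begin{description}
\item[$(i)$] How much time is gained by choosing the instants well?
\item[$(ii)$] Where do the optimal instants lie in $[0,T^*(r)]$?
\item[$(iii)$] Are the optimal instants unique?
\end{description}

With prescribed instants, the minimal time is of order $\ln\frac1r$ (see Remark~\ref{fixed}). With the best instants it is much smaller.

\begin{Theorem}\label{T1}
Assume (\ref{H}). There are constants $c,C>0$ and $r_0\in(0,1/e)$ so that, for each $r\in(0,r_0]$, the problem $(TP)_r$ has an optimal schedule,
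\[
c\Big(\ln\frac1r\Big)^{1/N}\le T^*(r)\le C\Big(\ln\frac1r\Big)^{1/N},
\]
and every optimal schedule satisfies $s_k^*(r)\ge c\,T^*(r)$ for $k=0,\dots,n$.
\end{Theorem}

Our main results concern question $(ii)$. When $\Omega$ is a box and $\mu\ge0$, let $\mathcal C_\mu$ be the linear span of the functions $\prod_{i=1}^d\cos(\pi k_ix_i/\ell_i)$, where the $k_i\ge0$ are integers with $\sum_i(\pi k_i/\ell_i)^2\le\mu^2$. Define
\begin{equation}\label{gamma}
\gamma\triangleq\sup\Big\{\frac1\mu\ln\|p\|_{L^\infty(\Omega)}:\ \mu>0,\ p\in\mathcal C_\mu\setminus\{0\},\ |p|\le1\text{ in }\omega\Big\}.
\end{equation}
Recall that $\omega$ satisfies the \emph{cone condition} if each of its points is the vertex of a finite cone contained in $\omega$ and congruent to a fixed one. Finite unions of bounded Lipschitz domains have this property.

\begin{Theorem}\label{T2}
Assume (\ref{H}). Let $\Omega$ be a box and let $\omega$ satisfy the cone condition. Then $0<\gamma<+\infty$ and, for any choice of optimal schedules,
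\begin{equation}\label{dyadic}
\lim_{r\to0}\frac{s_k^*(r)}{T^*(r)}=\frac{2^{n-k}}{2^{n+1}-1}\quad\text{for }k=0,\dots,n.
\end{equation}
Moreover,
\begin{equation}\label{sharp}
\lim_{r\to0}\frac{T^*(r)}{(\ln\frac1r)^{1/N}}
=N\left(\frac{\gamma^{N-1}}{2^{(n-1)2^{n+1}+2}\,\lambda_*^{2^n}}\right)^{1/N}.
\end{equation}
\end{Theorem}

In this setting, one impulse should therefore be applied near $\frac23T^*$, two near $\frac47T^*$ and $\frac67T^*$, and three near $\frac8{15}T^*$, $\frac{12}{15}T^*$ and $\frac{14}{15}T^*$. These proportions do not depend on the box, $\omega$, $y_0$ or $M$. The law for the last instant holds, in a weaker sense, for all $\Omega$ and $\omega$ under consideration.

\begin{Theorem}\label{T3}
There is a set $\mathcal N\subseteq(0,+\infty)$ of Hausdorff dimension zero, depending only on $\Omega$, $\omega$, $y_0$ and $n$, so that the following holds whenever $M\notin\mathcal N$ and (\ref{H}) is satisfied. For any measurable choice of $\tau_n^*(\cdot)$ on $(0,r_0]$,
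\begin{equation}\label{mean}
\lim_{r\to0}\frac1{\ln\ln\frac1r}\int_r^{r_0}\frac{\tau_n^*(\varrho)}{T^*(\varrho)}\,\frac{d\varrho}{\varrho\ln\frac1\varrho}=1-\frac1N .
\end{equation}
Furthermore, there is a sequence $r_i\to0$ so that $\tau_n^*(r_i)/T^*(r_i)\to1-1/N$ for any choice of optimal schedules. When $n=1$, both limits equal $2/3$.
\end{Theorem}

In contrast with the uniqueness of the optimal control for a prescribed instant, the answer to question $(iii)$ is negative.

\begin{Theorem}\label{T4}
Let $\Omega=(0,\pi)$, assume (\ref{H}), and let $M\notin\mathcal N$. Then there is a sequence $r_i\to0$ so that each $(TP)_{r_i}$ has two optimal schedules with different last instants. In particular, when $n=1$, the function $t^*(M,\cdot)$ has at least two global minimizers for each of these radii.
\end{Theorem}

\begin{Remark}
Let $\Omega=(0,\pi)$ and $\omega=(a,b)\neq\Omega$. Then $\mathcal C_\mu$ consists of the polynomials in $\cos x$ of degree at most $\mu$. Among the polynomials of a given degree which are bounded by $1$ on $[\cos b,\cos a]$, the rescaled Chebyshev polynomial has the largest modulus outside this interval. Hence
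\[
\gamma=\operatorname{arccosh}\frac{2+|\cos a+\cos b|}{\cos a-\cos b}.
\]
For one impulse, Theorem~\ref{T2} then reads
\[
\tau_1^*(r)\sim2\Big(\frac{\gamma^2}{4\lambda_*^2}\ln\frac1r\Big)^{1/3}\quad\text{and}\quad
T^*(r)\sim3\Big(\frac{\gamma^2}{4\lambda_*^2}\ln\frac1r\Big)^{1/3}.
\]
\end{Remark}

To the best of our knowledge, the location of the optimal instants has not been studied before. Xin and Yan \cite{XY} treat the minimal time problem with several impulses. As in \cite{DWZ}, both the instants and the target are fixed there. The closest quantitative result is due to Phung, Wang and Xu \cite[Theorem 3.1]{PWX}: one impulse of norm at most $\exp\big(C(1+\frac1s+(\frac1s\ln^+\frac1\varepsilon)^{1/2})\big)\|z\|$ reduces a state $z$ by a factor $\varepsilon$ within a time $s$. The upper bound in Theorem~\ref{T1} can be deduced from this. The square root of the logarithm is known to be sharp for the worst data \cite[Remark 2.3]{PWX}, and finitely many impulses do not give null controllability \cite{QW}. Neither fact locates the optimal instants. For that purpose one needs lower bounds for each given initial state, which allow early impulses to prepare the state for later ones. Moreover, the logarithm of the final norm must be compared between schedules up to a factor $1+o(1)$, since changing the proportions of a schedule changes it only by a bounded factor.

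Several ideas below come from earlier work. Cancelling the low modes and letting the others dissipate is the strategy of Lebeau and Robbiano \cite{LR}. Geometric time partitions are commonly used in it as a convenient device, also with impulses (see, for instance, \cite{BP}). Theorem~\ref{T2} shows that, in its setting, time optimality forces such a partition, with ratio exactly $1/2$. Testing against heat flows issued from outside $\omega$ is used in \cite{JL} and \cite{Miller}. The number $\gamma$ is the supremum of a trigonometric version of Siciak's extremal function \cite{Siciak}, and the proof of Lemma~\ref{BM} is an argument of Bernstein--Markov type.

We do not know whether (\ref{dyadic}) holds on every $C^2$ domain. Nor do we know whether $\mathcal N$ can always be taken empty, although this is so when $y_0$ is an eigenfunction (see Remark~\ref{eigen}).

Sections~\ref{s2} and \ref{s3} contain the proofs of Theorems~\ref{T1} and \ref{T2}, respectively. Theorems~\ref{T3} and \ref{T4} are proved in Section~\ref{s4}.

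\section{Proof of Theorem~\ref{T1}}\label{s2}

Let $\lambda_1>0$ be the first Dirichlet eigenvalue. For $\mu\ge0$, let $E_\mu$ be the span of the eigenfunctions with eigenvalues at most $\mu^2$, and let $P_\mu$ be the orthogonal projection onto $E_\mu$. We will repeatedly use the inequalities
\[
\|e^{t\Delta}z\|\ge e^{-\mu^2t}\|P_\mu z\|\quad\text{and}\quad\|e^{t\Delta}(I-P_\mu)z\|\le e^{-\mu^2t}\|z\|.
\]
Every admissible trajectory is bounded by
\[
R\triangleq1+\|y_0\|+nM.
\]
Constants may depend on $\Omega,\omega,y_0,M$ and $n$, but not on $r$, $\s$ or $\uu$.

We quote two known estimates. The first is the spectral inequality: for each nonempty open $O\subseteq\Omega$, there is $K_O>0$ so that
\begin{equation}\label{LRineq}
\|f\|\le e^{K_O(1+\mu)}\|f\|_O\quad\text{for all }\mu\ge0\text{ and }f\in E_\mu .
\end{equation}
For $C^2$ domains, see \cite[Theorem 2.1(ii)]{PWX}. For a box, it follows by odd reflection from the same inequality on a flat torus (see \cite{JL}). The second is the Davies--Gaffney estimate (see \cite{Davies}): if $g\in L^2(\Omega)$ vanishes outside an open set $O\subseteq\Omega$, then
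\begin{equation}\label{DG}
\|e^{t\Delta}g\|_\omega\le e^{-\operatorname{dist}(O,\omega)^2/(4t)}\|g\|\quad\text{for all }t>0.
\end{equation}

Let $S(\mu)$ be the least nonnegative constant so that $\|f\|\le S(\mu)\|f\|_\omega$ for all $f\in E_\mu$. The following lemma is standard.

\begin{Lemma}\label{kill}
For each $z\in L^2(\Omega)$ and $\mu\ge0$, there is $u\in L^2(\Omega)$ so that $P_\mu(z+\chi_\omega u)=0$ and $\|u\|\le S(\mu)\|P_\mu z\|$.
\end{Lemma}
\begin{proof}
By (\ref{LRineq}), $\int_\omega fg\,dx$ is an inner product on $E_\mu$. So there is $g\in E_\mu$ with $\int_\omega fg\,dx=-\langle z,f\rangle$ for all $f\in E_\mu$. The choice $f=g$ gives $\|g\|_\omega^2\le S(\mu)\|P_\mu z\|\,\|g\|_\omega$. We take $u=\chi_\omega g$.
\end{proof}

The next lemma limits what the impulses can achieve, even when several of them are close together. Given an admissible trajectory $y$, an instant $\tau\ge0$ and a number $\mu\ge1$, we consider the property
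\[
W(\tau,\mu):\qquad\|P_\mu y(t)\|\ge e^{-\mu}\quad\text{for all }t\in[\tau,\tau+1/\mu].
\]

\begin{Lemma}\label{window}
Assume (\ref{H}). There is $C_1\ge2$ with the following property. Let $y$ be an admissible trajectory, and let $\tau>0$ and $A\ge1$. Suppose that $z\triangleq y(\tau^-)$ satisfies
\[
\|z\|\ge e^{-A}\quad\text{and}\quad z=e^{s\Delta}w\ \text{ with }\ s\ge1/A,\ \|w\|\le R.
\]
Then $W(\tau,C_1A)$ holds.
\end{Lemma}
\begin{proof}
Fix a ball $O\subseteq\Omega$ with $\delta\triangleq\operatorname{dist}(O,\omega)>0$. We argue in two steps.

\medskip
Step 1. We show that there is a constant $C_0$ so that
\begin{equation}\label{mass}
\|e^{t\Delta}z\|_O\ge e^{-C_0A}\quad\text{for all }t\in[0,1/A].
\end{equation}

Put $\zeta\triangleq e^{t\Delta}z$. Since $t\le s$ and $\|z\|^2=\langle e^{s\Delta}z,w\rangle$, we have $\|\zeta\|\ge\|e^{s\Delta}z\|\ge e^{-2A}/R$. For $b>0$, the inequality $s\ge1/A$ gives $\|\zeta-P_{bA}\zeta\|\le Re^{-b^2A}$. Applying (\ref{LRineq}) to $P_{bA}\zeta$ and using $A\ge1$, we obtain
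\[
\|\zeta\|_O\ge e^{-K_O(1+bA)}\|\zeta\|-2\|\zeta-P_{bA}\zeta\|
\ge R^{-1}e^{-(K_O(1+b)+2)A}-2Re^{-b^2A}.
\]
Fix $b$ so that $e^{b^2-K_O(1+b)-2}\ge4R^2$. Then the last term is at most half of the preceding one, and (\ref{mass}) follows.

\medskip
Step 2. We verify $W(\tau,C_1A)$.

Let $\mu\triangleq C_1A$, where $C_1\ge2$ will be chosen below. Then $2/\mu\le1/A$. Set
\[
g\triangleq\chi_Oe^{(2/\mu)\Delta}z\big/\|e^{(2/\mu)\Delta}z\|_O .
\]
Let $t\in[\tau,\tau+1/\mu]$ and $h\triangleq\tau+2/\mu-t\ge1/\mu$. By (\ref{mass}) and (\ref{DG}),
\begin{align*}
\langle e^{h\Delta}y(t),g\rangle
&=\|e^{(2/\mu)\Delta}z\|_O+\sum_{1\le k\le n,\ \tau\le\tau_k\le t}\big\langle\chi_\omega u_k,e^{(\tau+2/\mu-\tau_k)\Delta}g\big\rangle\\
&\ge e^{-C_0A}-nMe^{-\delta^2\mu/8}.
\end{align*}
The left side is at most $\|P_\mu y(t)\|+Re^{-\mu}$. Therefore
\[
\|P_\mu y(t)\|\ge e^{-C_0A}-nMe^{-\delta^2C_1A/8}-Re^{-C_1A}.
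\]
If $C_1$ is large enough, the right side is at least $e^{-C_1A}$ for all $A\ge1$.
\end{proof}

We measure the quality of a schedule by
\[
\LL(\s)\triangleq-\ln\inf_{\uu\in\mathcal U_M^n}\|y(|\s|;\s,\uu)\|,
\]
and compare it with the monomial
\[
\Pi(\s)\triangleq s_0^{2^n}s_1^{2^{n-1}}\cdots s_{n-1}^2s_n,
\]
whose degree is $N$. The notation $\s\to\infty$ means that $\min_ks_k\to+\infty$.

\begin{Proposition}\label{two}
Assume (\ref{H}).

$(i)$ There is $C>0$ so that $\LL(\s)\le C\prod_{k=0}^n(1+s_k)^{2^{n-k}}$ for every schedule $\s$.

$(ii)$ If $\beta>0$ and $S(\mu)\le e^{\beta\mu}$ for all large $\mu$, then
\[
\liminf_{\s\to\infty}\frac{\LL(\s)}{\Pi(\s)}\ge\lambda_*^{2^n}\beta^{1-N}.
\]
\end{Proposition}
\begin{proof}
The first two steps give $(i)$, and the third gives $(ii)$.

\medskip
Step 1. We find $\mu_0\ge1$ so that every admissible trajectory satisfies $W(0,\mu_0)$.

By (\ref{H}), $y_0$ can be strictly separated from the closed convex set $\{\chi_\omega u:u\in\mathcal U_{nM}\}$. So there is a unit vector $f$ with $\langle y_0,f\rangle>nM\|f\|_\omega$. By density, we may assume that $f\in E_\nu$ for some $\nu$. Every admissible trajectory satisfies
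\[
\|P_\nu y(t)\|\ge\langle y(t),f\rangle\ge\langle y_0,e^{t\Delta}f\rangle-nM\max_{0\le h\le t}\|e^{h\Delta}f\|_\omega .
\]
The right side is continuous in $t$ and positive at $t=0$. Hence any sufficiently large $\mu_0$ will do.

\medskip
Step 2. We prove $(i)$.

Let $y=y(\cdot;\s,\uu)$ be admissible. Define recursively
\[
A_k\triangleq\mu_k^2(2+s_k)\quad\text{and}\quad\mu_{k+1}\triangleq C_1A_k .
\]
We claim that $W(\tau_k,\mu_k)$ holds for $k=0,\dots,n$. The case $k=0$ is Step 1. Suppose that it holds for some $k<n$.

If $s_k\le1/(2\mu_k)$, then, since $\mu_{k+1}\ge2\mu_k$,
\[
[\tau_{k+1},\tau_{k+1}+1/\mu_{k+1}]\subseteq[\tau_k,\tau_k+1/\mu_k],
\]
and $W(\tau_{k+1},\mu_{k+1})$ follows at once. If $s_k>1/(2\mu_k)$, then $s_k\ge1/A_k$, and $y(\tau_{k+1}^-)=e^{s_k\Delta}y(\tau_k)$ satisfies
\begin{equation}\label{free}
\|e^{s_k\Delta}y(\tau_k)\|\ge e^{-\mu_k^2s_k-\mu_k}\ge e^{-A_k}.
\end{equation}
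In this case $W(\tau_{k+1},\mu_{k+1})$ follows from Lemma~\ref{window}. The claim is proved.

By $W(\tau_n,\mu_n)$, the estimate (\ref{free}) also holds for $k=n$. Since $A_n$ does not depend on $\uu$, we get $\LL(\s)\le A_n$. Now $(i)$ follows from $A_0=\mu_0^2(2+s_0)$ and $A_k=C_1^2A_{k-1}^2(2+s_k)$.

\medskip
Step 3. We prove $(ii)$.

Fix $\varepsilon\in(0,1)$ and define
\[
a_0\triangleq(1-\varepsilon)\lambda_*s_0,\quad\nu_k\triangleq(1-\varepsilon)a_{k-1}/\beta,\quad a_k\triangleq(1-\varepsilon)\nu_k^2s_k\quad(1\le k\le n).
\]
All these numbers tend to $+\infty$ as $\s\to\infty$. Let $\min_ks_k$ be large. Then $\|y(\tau_1^-)\|\le e^{-\lambda_*s_0}\|y_0\|\le e^{-a_0}$. Suppose that $u_1,\dots,u_{k-1}\in\mathcal U_M$ have been chosen with $\|y(\tau_k^-)\|\le e^{-a_{k-1}}$. Lemma~\ref{kill} provides $u_k$ with
\[
P_{\nu_k}y(\tau_k)=0\quad\text{and}\quad\|u_k\|\le e^{\beta\nu_k-a_{k-1}}=e^{-\varepsilon a_{k-1}}\le M .
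\]
Consequently, $\|y(\tau_{k+1}^-)\|\le Re^{-\nu_k^2s_k}\le e^{-a_k}$. After $n$ steps we obtain
\[
\LL(\s)\ge a_n=(1-\varepsilon)^{2^{n+2}-3}\lambda_*^{2^n}\beta^{1-N}\Pi(\s).
\]
Since $\varepsilon$ is arbitrary, $(ii)$ follows.
\end{proof}

We can now prove the first theorem.

\begin{proof}[Proof of Theorem~\ref{T1}]
Step 1. We express $(TP)_r$ in terms of $\LL$.

For fixed $\uu$, the final state $y(|\s|;\s,\uu)$ depends continuously on $\s$. Hence $e^{-\LL}$ is upper semicontinuous. If $\s^i\to\s$ and $\uu^i\to\uu$ weakly, then the final states converge weakly. Since $\mathcal U_M^n$ is weakly compact, the infimum defining $\LL$ is attained and $e^{-\LL}$ is lower semicontinuous. By Proposition~\ref{two}$(i)$, $\LL$ is finite. Thus $\LL$ is continuous, and so is
\[
\Lambda(T)\triangleq\max_{|\s|=T}\LL(\s),\quad T\ge0.
\]
Increasing $s_n$ by $h\ge0$ shows that $\Lambda(T+h)\ge\Lambda(T)+\lambda_1h$. The target can be reached with $|\s|=T$ if and only if $\Lambda(T)\ge\ln\frac1r$. Therefore, when $\ln\frac1r>\Lambda(0)$,
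\begin{equation}\label{dual}
T^*(r)=\Lambda^{-1}\Big(\ln\frac1r\Big),
\end{equation}
and
\begin{equation}\label{char}
\s\text{ is optimal}\iff|\s|=T^*(r)\ \text{ and }\ \LL(\s)=\Lambda(T^*(r))=\ln\frac1r .
\end{equation}
In particular, for these $r$ optimal schedules exist and $T^*(\cdot)$ is continuous. Also, $T^*(r)\to+\infty$ as $r\to0$.

\medskip
Step 2. We derive the bounds.

By (\ref{LRineq}), Proposition~\ref{two}$(ii)$ applies with $\beta=2K_\omega$. Using it for equal waiting times, together with part $(i)$, we find $c',C'>0$ so that $c'T^N\le\Lambda(T)\le C'T^N$ for large $T$. By (\ref{dual}), this gives the bounds for $T^*(r)$. If $\s$ is optimal and $T=T^*(r)$ is large, then for each $k$,
\[
c'T^N\le\LL(\s)\le C(1+s_k)^{2^{n-k}}(1+T)^{N-2^{n-k}}.
\]
Hence $s_k\ge cT$ for some $c>0$ and all small $r$.
\end{proof}

\begin{Remark}\label{fixed}
If $s_0,\dots,s_{n-1}$ are fixed, then Proposition~\ref{two}$(i)$ and the choice $\uu=0$ give $\lambda_1s_n-\ln R\le\LL(\s)\le C(1+s_n)$, with $C$ depending on these waiting times. So, under (\ref{H}), the minimal time for prescribed instants is of exact order $\ln\frac1r$.
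\end{Remark}

\section{Proof of Theorem~\ref{T2}}\label{s3}

In this section the hypotheses of Theorem~\ref{T2} are in force. Consider the real trigonometric polynomials whose frequencies $\xi\in\prod_i(\pi/\ell_i)\mathbb Z$ satisfy $|\xi|\le\mu$. Those which are even in each variable form $\mathcal C_\mu$, and those which are odd in each variable form $E_\mu$. Hence
\begin{equation}\label{alg}
\mathcal C_\mu\cdot\mathcal C_\nu\subseteq\mathcal C_{\mu+\nu},\qquad
\mathcal C_\mu\cdot E_\nu\subseteq E_{\mu+\nu},\qquad
E_\mu\cdot E_\nu\subseteq\mathcal C_{\mu+\nu}.
\end{equation}

We first bound the cost of cancelling the low modes in terms of $\gamma$.

\begin{Lemma}\label{BM}
We have $0<\gamma<+\infty$. For each $\beta>\gamma$, it holds that $S(\mu)\le e^{\beta\mu}$ for all large $\mu$.
\end{Lemma}
\begin{proof}
By the Stone--Weierstrass theorem, $\bigcup_\mu\mathcal C_\mu$ is dense in $C(\overline\Omega)$. Approximating, with error at most $1$, a continuous function which vanishes on $\overline\omega$ and equals $3$ at a point of $\Omega\setminus\overline\omega$, we see that $\gamma>0$.

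Let $p\in\mathcal C_\mu$ satisfy $|p|\le1$ in $\omega$, and let $e_1>0$ be the first normalized eigenfunction. By (\ref{alg}) and (\ref{LRineq}),
\[
\|p^me_1\|\le e^{K_\omega(1+m\mu+\sqrt{\lambda_1})}\quad\text{for all integers }m\ge1.
\]
Taking $m$th roots and letting $m\to+\infty$, we get $\|p\|_{L^\infty(\Omega)}\le e^{K_\omega\mu}$. Thus $\gamma\le K_\omega$.

Now let $f\in E_\mu\setminus\{0\}$. Applying (\ref{gamma}) to a multiple of $f^2\in\mathcal C_{2\mu}$, we obtain
\[
\|f\|\le|\Omega|^{1/2}\|f\|_{L^\infty(\Omega)}\le|\Omega|^{1/2}e^{\gamma\mu}\|f\|_{L^\infty(\omega)} .
\]
Let $m>d/2$ be an integer and put $\alpha\triangleq d/(2m)$. Since $\omega$ satisfies the cone condition, the Gagliardo--Nirenberg inequality \cite[Theorem 5.8]{AF} gives
\[
\|f\|_{L^\infty(\omega)}\le C_m\|f\|_{H^m(\omega)}^\alpha\|f\|_\omega^{1-\alpha}.
\]
By Parseval's identity, $\|f\|_{H^m(\Omega)}\le C_m'(1+\mu)^m\|f\|$. These three inequalities imply that
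\[
S(\mu)\le\big(C_m''(1+\mu)^{d/2}e^{\gamma\mu}\big)^{1/(1-\alpha)}.
\]
It remains to choose $m$ so that $\gamma/(1-\alpha)<\beta$.
\end{proof}

The next lemma shows that the rate $\gamma$ cannot be improved for any bounded state which has evolved freely for one unit of time. Thus earlier impulses cannot prepare a state which is substantially cheaper to cancel.

\begin{Lemma}\label{rigid}
Let $0<\beta<\gamma$. There are $A_*,C_2>0$, depending on $\beta$, with the following property. If $A\ge A_*$,
\[
\|z\|\ge e^{-A}\quad\text{and}\quad z=e^{s\Delta}w\ \text{ with }\ s\ge1,\ \|w\|\le R,
\]
then $\|P_{A/\beta}(z+\chi_\omega u)\|\ge e^{-C_2A}$ for all $u\in\mathcal U_M$.
\end{Lemma}
\begin{proof}
Fix $\beta<\beta_1<\beta_2<\gamma$ and put $C_2\triangleq\gamma/\beta_1>1$.

\medskip
Step 1. We construct a weight which is bounded in $\omega$ and large in a fixed ball.

By (\ref{gamma}), there are $\kappa>0$ and $p\in\mathcal C_\kappa$ with $|p|\le1$ in $\omega$ and
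\[
e^{\beta_2\kappa}<\|p\|_{L^\infty(\Omega)}\le e^{\gamma\kappa}.
\]
Replacing $(p,\kappa)$ by $(p^2,2\kappa)$, we may assume that $p\ge0$. Let $O\subseteq\Omega$ be a ball in which $p\ge e^{\beta_2\kappa}$. Set $q\triangleq p^m$, where $m\triangleq\lfloor A/(\beta_1\kappa)\rfloor$. Then $q\in\mathcal C_{A/\beta_1}$ and
\begin{equation}\label{q}
0\le q\le e^{C_2A}\ \text{ in }\Omega,\qquad q\le1\ \text{ in }\omega,\qquad q\ge e^{\beta_2A/\beta_1-\beta_2\kappa}\ \text{ in }O .
\end{equation}

\medskip
Step 2. We test against the product of $q$ and the low-frequency part of $z$.

Let $\nu\triangleq\sqrt{C_2A}$, $g\triangleq P_\nu z$ and $f\triangleq qg$. Since $s\ge1$, we have $\|z-g\|\le Re^{-C_2A}$. For large $A$, it follows that $\|g\|\ge e^{-A}/2$ and, by (\ref{alg}), that
\[
f\in E_{A/\beta_1+\nu}\subseteq E_{A/\beta}.
\]
By (\ref{q}), $\|f\|\le e^{C_2A}\|g\|$ and $\|f\|_\omega\le\|g\|$. Using (\ref{q}) again, and applying (\ref{LRineq}) to $g\in E_\nu$, we obtain
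\begin{align*}
\langle z+\chi_\omega u,f\rangle
&\ge\int_Oqg^2\,dx-\|z-g\|\,\|f\|-M\|f\|_\omega\\
&\ge\|g\|\Big(\tfrac12e^{(\beta_2/\beta_1-1)A-\beta_2\kappa-2K_O(1+\nu)}-R-M\Big).
\end{align*}
Since $\beta_2>\beta_1$ and $\nu=\sqrt{C_2A}$, the last factor is at least $1$ for large $A$. Hence
\[
\|P_{A/\beta}(z+\chi_\omega u)\|\ge\|g\|/\|f\|\ge e^{-C_2A}.\qedhere
\]
\end{proof}

The two lemmas determine the leading term of $\LL$.

\begin{Proposition}\label{asym}
It holds that $\displaystyle\lim_{\s\to\infty}\LL(\s)/\Pi(\s)=\lambda_*^{2^n}\gamma^{1-N}$.
\end{Proposition}
\begin{proof}
The lower bound follows from Proposition~\ref{two}$(ii)$ and Lemma~\ref{BM}. For the upper bound, fix $\beta\in(0,\gamma)$ and $\varepsilon>0$, and define
\[
A_0\triangleq(1+\varepsilon)\lambda_*s_0,\qquad A_k\triangleq(1+\varepsilon)\beta^{-2}A_{k-1}^2s_k\quad(1\le k\le n).
\]
These numbers tend to $+\infty$ as $\s\to\infty$. Let $\min_ks_k$ be large, and let $y=y(\cdot;\s,\uu)$ be any admissible trajectory. Since $P_{\sqrt{\lambda_*}}y_0\ne0$,
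\[
\|y(\tau_1^-)\|\ge e^{-\lambda_*s_0}\|P_{\sqrt{\lambda_*}}y_0\|\ge e^{-A_0}.
\]
Suppose that $\|y(\tau_k^-)\|\ge e^{-A_{k-1}}$ for some $k\in\{1,\dots,n\}$. Lemma~\ref{rigid} applies to $z=y(\tau_k^-)=e^{s_{k-1}\Delta}y(\tau_{k-1})$ and yields
\[
\|y(\tau_{k+1}^-)\|\ge\exp\big(-\beta^{-2}A_{k-1}^2s_k-C_2A_{k-1}\big)\ge e^{-A_k}.
\]
The required size of $\min_ks_k$ does not depend on $\uu$. By induction,
\[
\LL(\s)\le A_n=(1+\varepsilon)^N\lambda_*^{2^n}\beta^{1-N}\Pi(\s).
\]
We let $\s\to\infty$, and then $\varepsilon\to0$ and $\beta\to\gamma$.
\end{proof}

It remains to maximize $\Pi$.

\begin{proof}[Proof of Theorem~\ref{T2}]
By the weighted arithmetic--geometric mean inequality, $\Pi$ has a unique maximizer $\bm\sigma$ on the simplex $\{\s:|\s|=1\}$, namely $\sigma_k=2^{n-k}/N$. Since $\sum_{i=0}^ni2^i=(n-1)2^{n+1}+2$,
\begin{equation}\label{max}
\Pi(\bm\sigma)=2^{(n-1)2^{n+1}+2}N^{-N}.
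\end{equation}
Write $T=T^*(r)$ and $\s^*=\s^*(r)$. By Theorem~\ref{T1}, $\s^*\to\infty$ as $r\to0$. By (\ref{char}), $\LL(\s^*)\ge\LL(T\bm\sigma)$. Hence Proposition~\ref{asym} gives
\[
\Pi(\s^*/T)\ge(1-o(1))\Pi(\bm\sigma).
\]
The simplex is compact and the maximizer is unique, so $\s^*/T\to\bm\sigma$. This is (\ref{dyadic}). Finally,
\[
\ln\frac1r=\LL(\s^*)=(1+o(1))\lambda_*^{2^n}\gamma^{1-N}\Pi(\bm\sigma)T^N,
\]
which, together with (\ref{max}), gives (\ref{sharp}).
\end{proof}

\section{Proofs of Theorems~\ref{T3} and \ref{T4}}\label{s4}

On a general domain, (\ref{alg}) is not available. Instead, we turn an optimal strategy for one radius into a competitor for other radii. An optimal control may leave a tiny residue in the low modes, and this residue would dominate at later times. We must remove it without violating the constraint. The set $\mathcal N$ is introduced for this purpose.

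For integers $j,l\ge1$, define
\[
m_{j,l}\triangleq\inf\Big\{\max_k\|u_k\|:\ \s\text{ is a schedule},\ \uu\in L^2(\Omega)^n,\ \tau_n\le\frac lj,\ P_jy(\tau_n;\s,\uu)=0\Big\}.
\]
This number is finite by Lemma~\ref{kill}, and it does not depend on $M$. Let
\[
\mathcal N\triangleq\big\{M>0:\ |M-m_{j,l}|\le e^{-j-\sqrt l}\ \text{ for infinitely many pairs }(j,l)\big\}.
\]
Since $\sum_{j,l}e^{-\alpha(j+\sqrt l)}<+\infty$ for every $\alpha>0$, the set $\mathcal N$ has Hausdorff dimension zero.

\begin{Lemma}\label{exact}
Assume (\ref{H}) and let $M\notin\mathcal N$. Then the following holds for all sufficiently small $r$. Let $\s$ be an optimal schedule for $(TP)_r$, and put
\begin{equation}\label{mu}
\mu\triangleq\Big(\frac1{s_n}\ln\frac1r\Big)^{1/2}\quad\text{and}\quad j\triangleq\Big\lfloor\mu-\frac12\Big\rfloor .
\end{equation}
Then there is an admissible trajectory $\widetilde y$, with last impulse instant $\widetilde\tau_n$, so that
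\[
\widetilde\tau_n\le\tau_n+1/j\quad\text{and}\quad P_j\widetilde y(\widetilde\tau_n)=0 .
\]
\end{Lemma}
\begin{proof}
Write $T=T^*(r)$. Since $N\ge3$, Theorem~\ref{T1} gives a constant $c>0$ so that, for small $r$,
\begin{equation}\label{size}
cT\le s_n\le T,\qquad\tau_n\ge cT\qquad\text{and}\qquad\mu\ge cT .
\end{equation}
Let $l\triangleq\lceil j\tau_n\rceil$. Then $\tau_n\le l/j\le\tau_n+1/j$, and (\ref{size}) shows that $j+\sqrt l\le C\mu$.

Let $y=y(\cdot;\s,\uu)$ be an admissible trajectory with $\|y(T)\|\le r=e^{-\mu^2s_n}$. Since $j\le\mu-1/2$,
\[
\|P_jy(\tau_n)\|\le e^{j^2s_n}\|y(T)\|\le e^{-\mu s_n/2}.
\]
By Lemma~\ref{kill} and (\ref{LRineq}), we can make $P_jy(\tau_n)$ vanish by adding to $u_n$ a function of norm at most $e^{K_\omega(1+\mu)-\mu s_n/2}$. As $s_n\to+\infty$ when $r\to0$, this is at most $e^{-j-\sqrt l}$ for small $r$. Thus
\[
m_{j,l}\le M+e^{-j-\sqrt l}.
\]
On the other hand, $j\to+\infty$ as $r\to0$, uniformly over the optimal schedules. Since $M\notin\mathcal N$, we have $|M-m_{j,l}|>e^{-j-\sqrt l}$ for small $r$. Therefore $m_{j,l}<M$, and the definition of $m_{j,l}$ provides $\widetilde y$.
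\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
We use the variable $v\triangleq\ln\ln\frac1r$ and set
\[
\theta(v)\triangleq\frac{s_n^*(r)}{T^*(r)}=1-\frac{\tau_n^*(r)}{T^*(r)},\qquad
D(v)\triangleq\ln T^*(r)-\frac vN .
\]
By Theorem~\ref{T1} and (\ref{dual}), $D$ is bounded and continuous for large $v$. There are three steps.

\medskip
Step 1. We show that there are $v_1$ and $C$ so that, for any choice of optimal schedules,
\begin{equation}\label{support}
\frac hN+D(v+h)-D(v)\le(e^h-1)\theta(v)+Ce^{-v/N}\quad\text{for all }v\ge v_1,\ |h|\le1.
\end{equation}

Write $T=T^*(r)$ and $\s=\s^*(r)$, and let $\mu$, $j$ and $\widetilde y$ be as in Lemma~\ref{exact}. Then $\|\widetilde y(\widetilde\tau_n+t)\|\le Re^{-j^2t}$ for all $t\ge0$. The radius $r'$ corresponding to $v+h$ satisfies $\ln\frac1{r'}=e^h\mu^2s_n$. Using $\widetilde y$ as a competitor in $(TP)_{r'}$, we obtain
\[
T^*(r')\le\tau_n+\frac1j+\frac{e^h\mu^2s_n+\ln R}{j^2}.
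\]
Since $j\ge\mu-3/2$, (\ref{size}) gives $\mu^2s_n/j^2=s_n+O(s_n/\mu)=s_n+O(1)$. Hence
\[
T^*(r')\le T+(e^h-1)s_n+C .
\]
We divide by $T$ and use the inequalities $\ln x\le x-1$ and $T\ge ce^{v/N}$. This gives (\ref{support}).

\medskip
Step 2. We prove (\ref{mean}).

Let $\overline\theta$ be any limit point of $V^{-1}\int_{v_1}^V\theta(v)\,dv$ as $V\to+\infty$. For $|h|\le1$, the quantity
\[
\int_{v_1}^V\big(D(v+h)-D(v)\big)\,dv=\int_V^{V+h}D(v)\,dv-\int_{v_1}^{v_1+h}D(v)\,dv
\]
is bounded in $V$. Integrating (\ref{support}) and dividing by $V$, we therefore get
\begin{equation}\label{tangent}
\frac hN\le(e^h-1)\overline\theta\quad\text{for all }h\in[-1,1].
\end{equation}
Letting $h\to0$ from both sides, we conclude that $\overline\theta=1/N$. So the means of $\theta$ converge to $1/N$. After the change of variable $v=\ln\ln\frac1\varrho$, this is (\ref{mean}).

\medskip
Step 3. We construct the sequence $\{r_i\}$.

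Choose $v_i\to+\infty$ so that $D(v_i)\to\liminf_{v\to+\infty}D(v)$. For each $h\in[-1,1]$,
\[
\liminf_{i\to+\infty}\big(D(v_i+h)-D(v_i)\big)\ge0 .
\]
By (\ref{support}), every limit point $\overline\theta$ of $\{\theta(v_i)\}$ satisfies (\ref{tangent}). Hence $\theta(v_i)\to1/N$, and we take $r_i\triangleq\exp(-e^{v_i})$.
\end{proof}

The last proof uses the gaps in the spectrum of an interval.

\begin{proof}[Proof of Theorem~\ref{T4}]
Suppose, to the contrary, that for every small $r$ all optimal schedules have the same last instant. Then $s_n^*(r)=T^*(r)-\tau_n^*(r)$ is uniquely determined. By (\ref{char}) and the continuity of $\LL$ and $T^*$, any limit of optimal schedules for radii tending to $r$ is optimal for $r$. Since these schedules are locally bounded, $s_n^*(\cdot)$ is continuous.

Hence the number $\mu=\mu(r)$ in (\ref{mu}) depends continuously on $r$. By (\ref{size}), it tends to $+\infty$ as $r\to0$. So there are arbitrarily small $r$ for which $\mu=j+\frac12$ with an integer $j\ge1$. Take such an $r$, write $T=T^*(r)$ and $s_n=s_n^*(r)$, and let $\widetilde y$ be given by Lemma~\ref{exact}.

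The first eigenvalue larger than $j^2$ is $(j+1)^2$, and $T-\widetilde\tau_n\ge s_n-1/j>0$. Since $r=e^{-(j+1/2)^2s_n}$, it follows that
\[
\frac{\|\widetilde y(T)\|}r\le R\exp\Big(\big(j+\tfrac12\big)^2s_n-(j+1)^2\big(s_n-\tfrac1j\big)\Big)\le Re^{-j(s_n-4)}.
\]
For small $r$, the right side is less than $1$. Then $\Lambda(T)>\ln\frac1r$, which contradicts (\ref{dual}).
\end{proof}

\begin{Remark}\label{eigen}
If $y_0$ is an eigenfunction, then Lemma~\ref{exact}, and hence Theorems~\ref{T3} and \ref{T4}, hold for every $M$ satisfying (\ref{H}). Indeed, the corrected controls in the proof of that lemma have norms at most $M+e^{-j}$. Postpone all the instants by $1/j$ and multiply all the controls by $e^{-\lambda_*/j}$. The state after the last impulse is multiplied by $e^{-\lambda_*/j}$, so its projection onto $E_j$ is still zero. The new controls are admissible, because $e^{-\lambda_*/j}(M+e^{-j})\le M$ for large $j$.
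\end{Remark}

\begin{thebibliography}{99}

\bibitem{AF} R. A. Adams and J. J. F. Fournier, \emph{Sobolev Spaces}, 2nd ed., Academic Press, 2003.

\bibitem{BP} R. Buffe and K. D. Phung, A spectral inequality for degenerate operators and applications, C. R. Math. Acad. Sci. Paris, 356 (2018), 1131--1155.

\bibitem{Davies} E. B. Davies, Heat kernel bounds, conservation of probability and the Feller property, J. Anal. Math., 58 (1992), 99--119.

\bibitem{DWZ} Y. Duan, L. Wang and C. Zhang, Minimal time impulse control of the heat equation, arXiv:1806.06512.

\bibitem{JL} D. Jerison and G. Lebeau, Nodal sets of sums of eigenfunctions, in \emph{Harmonic Analysis and Partial Differential Equations}, University of Chicago Press, 1999, 223--239.

\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, Comm. Partial Differential Equations, 20 (1995), 335--356.

\bibitem{Miller} L. Miller, Geometric bounds on the growth rate of null-controllability cost for the heat equation in small time, J. Differential Equations, 204 (2004), 202--226.

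\bibitem{PWX} K. D. Phung, G. Wang and Y. Xu, Impulse output rapid stabilization for heat equations, J. Differential Equations, 263 (2017), 5012--5041; arXiv:1611.10075.

\bibitem{QW} S. Qin and G. Wang, Controllability of impulse controlled systems of heat equations coupled by constant matrices, J. Differential Equations, 263 (2017), 6456--6493.

\bibitem{Siciak} J. Siciak, On some extremal functions and their applications in the theory of analytic functions of several complex variables, Trans. Amer. Math. Soc., 105 (1962), 322--357.

\bibitem{TWZ} E. Tr\'elat, L. Wang and Y. Zhang, Impulse and sampled-data optimal control of heat equations, and error estimates, SIAM J. Control Optim., 54 (2016), 2787--2819.

\bibitem{WWXZ} G. Wang, L. Wang, Y. Xu and Y. Zhang, \emph{Time Optimal Control of Evolution Equations}, Birkh\"auser, 2018.

\bibitem{XY} Y. Xin and Q. Yan, Minimal time control for the heat equation with multiple impulses, arXiv:2509.19811.

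\end{thebibliography}

\end{document}
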